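\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb C}
\newcommand{\DC}{\mathbb{DC}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\shom}{\underline{\hom}}
\DeclareMathOperator{\Ind}{Ind}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\ext}{ext}

\title{On the Length of Cline's Reduction of Dual Matrices:\\
the Sharp Bound $5m$ at Dual Index $2m$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
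Cline's formula transfers the Drazin inverse from $BA$ to $AB$. Zhao, Zhang, Li and Hall extended it to dual complex matrices and based their formulas for dual-number-weighted digraphs on it. Over $\C$, a matrix of index $k$ is reduced to an invertible matrix by $k$ such steps. We show that this fails over the dual numbers, and by how much. For all $t\ge2$ and all $k$ with $k\le t\le2k$, we give a digraph with weights $1$ and $\eps$ whose adjacency matrix has appreciable index $k$ and dual index $t$, and can be reduced to an invertible matrix, but not in fewer than $5\lfloor t/2\rfloor$ steps. In the other direction, if two dual complex matrices of dual index at most $t$ are joined by a chain of such steps, then $t+3\lfloor t/2\rfloor$ steps suffice. The bounds coincide for even $t$ and differ by one for odd $t$. Among the matrices that can be reduced, the worst case is therefore exactly $5k$ steps at appreciable index $k$, and exactly $5k/2$ steps for dual Drazin invertible matrices of even index $k$.
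\end{abstract}

\section{Introduction}

A dual matrix $\wh A=A+\eps A_0$, with $\eps^2=0$, records a matrix together with a first-order perturbation of it. It has two indices: the appreciable index $k=\Ind(A)$ and the dual index $t$, where $k\le t\le 2k$. Zhong and Zhang \cite{ZZ} introduced the dual Drazin inverse, which exists exactly when $t=k$. Wang et al.\ \cite{WLJL} extended it to the weak dual Drazin inverse, which always exists.

In 2026, Zhao, Zhang, Li and Hall \cite{ZZLH} obtained dual Drazin inverses of anti-triangular block matrices and applied them to double star, $D$-linked stars and Dutch windmill digraphs with dual weights. Their derivations start from a dual version \cite[Lemma 2.3]{ZZLH} of Cline's formula \cite{Cline65},
\[
(\wh A\wh B)^D=\wh A\big((\wh B\wh A)^D\big)^2\wh B .
\]
Over $\C$ this formula alone computes every Drazin inverse. Cline \cite{Cline68} showed that by factoring a matrix of index $k$ and exchanging the factors, $k$ times in succession, one reaches an invertible matrix. More generally, it follows from Flanders' theorem \cite{Fl} that two complex matrices of index at most $k$, $k\ge1$, with similar invertible parts are joined in $k$ steps. We ask how far the dual formula can be taken in the same way.

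In symbolic dynamics a chain of such steps is called a strong shift equivalence, and its length is called the lag \cite{Wi}. Boyle and Schmieding \cite[Theorem 8.1]{BS} proved that two nilpotent matrices over a ring are joined by a chain if and only if they have the same class in the group $\mathrm{Nil}_0$ of the ring. Over the dual complex numbers this class is determined by the traces of the powers, so the criterion for the \emph{existence} of a chain is a case of their theorem. Our subject is the \emph{length}. The standard lower bound for it is the nilpotency index \cite[Remark 1.11.22]{BS2}, which is exact over a field and gives $t$ in our setting.

We prove that a dual matrix of dual index $t$ may admit a reduction and yet need $5\lfloor t/2\rfloor$ steps, however large the intermediate matrices are allowed to be. This happens also for dual Drazin invertible matrices, the class considered in \cite{ZZLH}. The simplest example is a large complete digraph with all weights $\eps$: its adjacency matrix has square zero and needs five steps. We also prove that $t+3\lfloor t/2\rfloor$ steps suffice between any two matrices of dual index at most $t$ that are joined at all. This settles the worst case for even $t$ and leaves a gap of one step for odd $t\ge3$.

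The lower bound uses the representation theory of the preprojective algebra of type $A_5$, as described by Geiss, Leclerc and Schr\"oer \cite{GLS}. It holds for all sufficiently large members of an explicit family, and we do not estimate the threshold. The upper bound uses a trace duality argument of Crawley-Boevey \cite{CB01}, and a version for $\C[z]$-modules of one of the quadruples of subspaces of Gelfand and Ponomarev \cite{GP}. A related phenomenon was found by Wang and Wu \cite{WW}: a traceless complex matrix is a sum of four square-zero matrices, but not of three if it has a very large eigenspace for a nonzero eigenvalue. Our examples also rely on a large eigenspace.

Section 2 contains the definitions and the lemmas for both bounds. Section 3 proves the two bounds. Section 4 constructs the extremal digraphs, states the resulting worst-case values, and treats the $D$-linked stars digraphs of \cite{ZZLH}.

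\section{Preliminaries and key lemmas}

Let $\DC=\C[\eps]/(\eps^2)$. We allow the matrix of order $0$, and regard it as both invertible and nilpotent. By Fitting's lemma, every square matrix $\wh A=A+\eps A_0$ over $\DC$ is similar to $\wh C\oplus\wh N$, where the \emph{core} $\wh C$ is invertible and the \emph{nilpotent part} $\wh N=N+\eps N_0$ is nilpotent; see \cite[Lemma 2.5]{WLJL}. The appreciable index $\Ind_s(\wh A)$ and the dual index $\Ind(\wh A)$ are the nilpotency indices of $N$ and $\wh N$, respectively. As in \cite{ZZLH}, $\DC_z$ denotes the class of dual Drazin invertible matrices, that is, those for which the two indices agree. We write $\wh A^D$ for the matrix that corresponds to $\wh C^{-1}\oplus O$, and $\wh A^\pi=I-\wh A\wh A^D$. The matrix $\wh A^D$ is the weak dual Drazin inverse, and it is the dual Drazin inverse when $\wh A\in\DC_z$ \cite[Section 3]{WLJL}.

\begin{definition}
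A \emph{chain} of length $\ell$ from $\wh A$ to $\wh B$ consists of square dual matrices $\wh Z_0=\wh A,\wh Z_1,\dots,\wh Z_\ell=\wh B$ of arbitrary orders and rectangular dual matrices $\wh x_i,\wh y_i$ such that
\[
\wh Z_{i-1}=\wh y_i\wh x_i,\qquad \wh Z_i=\wh x_i\wh y_i\qquad(1\le i\le\ell).
\]
The \emph{Cline length} $\cl(\wh A)$ is the least length of a chain from $\wh A$ to an invertible matrix. It is $\infty$ if there is no such chain.
\end{definition}

The factors $\wh x_i,\wh y_i$ intertwine $\wh Z_{i-1}$ and $\wh Z_i$, and an intertwiner between an invertible and a nilpotent matrix is zero. Hence every chain is the direct sum of a chain of cores, whose factors are invertible, and a chain of nilpotent parts. This gives the iterated Cline formula
\[
\wh A^D=\wh y_1\cdots\wh y_\ell\,(\wh B^D)^{\ell+1}\,\wh x_\ell\cdots\wh x_1 .
\]
A similarity can be absorbed into any step, and a chain can be lengthened by the trivial steps $(\wh x,\wh y)=(I,\wh Z)$ or $(\wh Z,I)$. Since $(\wh x\wh y)^{j+1}=\wh x(\wh y\wh x)^j\wh y$, one step changes the dual index by at most one.

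\begin{remark}
A step may leave $\DC_z$. For $\wh x=(0,\eps)$ and $\wh y=(1,0)^T$ we have $\wh x\wh y=0\in\DC_z$, but $\wh y\wh x\notin\DC_z$. For this reason we read Cline's formula with the weak inverse. Corollary \ref{inside} shows that our upper bound is unchanged if all terms must lie in $\DC_z$.
\end{remark}

The standard part of a chain is a \emph{complex chain}: vector spaces $M_0,\dots,M_\ell$ with maps $x_i:M_{i-1}\to M_i$ and $y_i:M_i\to M_{i-1}$ such that $x_iy_i=y_{i+1}x_{i+1}$. We regard $M_i$ as a $\C[z]$-module, with $z$ acting as $Z_i$. An \emph{endomorphism} of the complex chain is a family of linear maps $\Phi_i:M_i\to M_i$ with $\Phi_ix_i=x_i\Phi_{i-1}$ and $\Phi_{i-1}y_i=y_i\Phi_i$. Multiplication by a polynomial in $z$ is an example.

For linear maps $\xi_i:M_{i-1}\to M_i$ and $\zeta_i:M_i\to M_{i-1}$, put
\begin{equation}\label{Delta}
\Delta_i=y_{i+1}\xi_{i+1}+\zeta_{i+1}x_{i+1}-x_i\zeta_i-\xi_iy_i\qquad(0\le i\le\ell),
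\end{equation}
omitting the terms with subscript $0$ or $\ell+1$. For arbitrary linear maps $\Phi_i$ we have
\begin{equation}\label{pairing}
\sum_{i=0}^{\ell}\tr(\Delta_i\Phi_i)=\sum_{i=1}^{\ell}\tr\big(\xi_i(\Phi_{i-1}y_i-y_i\Phi_i)\big)+\sum_{i=1}^{\ell}\tr\big(\zeta_i(x_i\Phi_{i-1}-\Phi_ix_i)\big).
\end{equation}
The next lemma follows the lifting argument of \cite[Section 3]{CB01}.

\begin{lemma}\label{lift}
A complex chain of length $\ell\ge1$ from $N$ to $N'$ is the standard part of a chain from $N+\eps N_0$ to $N'+\eps N_0'$ if and only if $\tr(N_0\Phi_0)=\tr(N_0'\Phi_\ell)$ for all its endomorphisms $\Phi$.
\end{lemma}

\begin{proof}
The factors $x_i+\eps\xi_i$ and $y_i+\eps\zeta_i$ form such a chain exactly when
\[
(\Delta_0,\dots,\Delta_\ell)=(N_0,O,\dots,O,-N_0').
\]
By \eqref{pairing}, the endomorphisms form the orthogonal complement, under the trace pairing, of the image of the linear map $(\xi,\zeta)\mapsto\Delta$. The pairing is nondegenerate, so the claim follows.
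\end{proof}

\subsection{Chains of length four}

A complex chain of length $4$ from a zero matrix to a zero matrix is the same thing as a module over the preprojective algebra $\Pi$ of type $A_5$. For such a module $M$ put
\[
\delta(M)=\rank x_1-\rank y_1 .
\]
This function is additive on direct sums. All modules are finite-dimensional. We write $\tau$ for the Auslander--Reiten translation, and $\hom$, $\shom$, $\ext^i$ for the dimensions of the spaces of homomorphisms, of homomorphisms modulo those that factor through a projective module, and of extensions. We use the following known facts.

\begin{itemize}
\item[(P1)] The algebra $\Pi$ is finite-dimensional and self-injective, and $\ext^1(X,Y)=\ext^1(Y,X)$ \cite[Propositions 3.1 and 3.2]{GLS}. The Auslander--Reiten formulas give $\ext^1(X,Y)=\shom(Y,\tau X)=\shom(\tau^{-1}Y,X)$ \cite{ARS}.

\item[(P2)] The preprojective algebra of type $A_4$ has only finitely many indecomposable modules, and $\Pi$ is tame \cite[Proposition 3.3]{GLS}. Over a tame algebra, all but finitely many indecomposable modules $L$ of any given dimension satisfy $\tau L\cong L$ \cite[Theorem D]{CB88}.

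\item[(P3)] The algebra $\Pi$ has a self-injective Galois covering $\widetilde\Pi$ with group $\mathbb Z$. It is locally support-finite, so the supports of its indecomposable modules have bounded size. Its stable module category is triangle equivalent to $D^b(\operatorname{coh}\mathbb X)$, where $\mathbb X$ is a weighted projective line of type $(6,3,2)$ \cite[Sections 9 and 14]{GLS}. Every indecomposable $\Pi$-module is the push-down of an indecomposable $\widetilde\Pi$-module. Push-down preserves projectives and commutes with $\tau$. If $X,Y$ are the push-downs of $\widetilde X,\widetilde Y$, then $\hom(X,Y)=\sum_{j\in\mathbb Z}\hom(\widetilde X,\widetilde Y^{(j)})$, where the $\widetilde Y^{(j)}$ are the translates of $\widetilde Y$ under the group \cite{DS,Ga}.

\item[(P4)] The category $\operatorname{coh}\mathbb X$ is hereditary, and $\tau$ is an autoequivalence of it with $\ext^1(E,G)=\hom(G,\tau E)$. Each indecomposable sheaf has a slope in $\mathbb Q\cup\{\infty\}$, which $\tau$ preserves. There are no nonzero maps from a larger slope to a smaller one. The indecomposable sheaves of one slope are the indecomposable objects of a uniserial length category. For the Euler form $\langle E,G\rangle=\hom(E,G)-\ext^1(E,G)$, the quadratic form $\langle v,v\rangle$ is positive semidefinite and takes the value $0$ or $1$ on every indecomposable sheaf \cite{GL,LM}.
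\end{itemize}

\begin{lemma}\label{defect}
\textup{(i)} There is a constant $\kappa$ such that $|\delta(L)|\le\kappa$ for every indecomposable $\Pi$-module $L$.

\textup{(ii)} For each $d$, only finitely many indecomposable $\Pi$-modules $L$, up to isomorphism, satisfy $\delta(L)\ne0$ and $\dim L_0\le d$.
\end{lemma}

\begin{proof}
We may ignore the five indecomposable projective modules. Let $S$ be the simple module at position $0$. Then $\hom(S,L)=\dim L_0-\rank x_1$ and $\hom(L,S)=\dim L_0-\rank y_1$. If a nonzero map $L\to S$ factored through a projective module, then $L$ would map onto the projective cover of $S$, which would split off. Hence $\hom(L,S)=\shom(L,S)$, and dually $\hom(S,L)=\shom(S,L)$. By (P1),
\[
\shom(L,S)=\ext^1(S,\tau L)=\ext^1(\tau L,S)=\shom(S,\tau^2L).
\]
Therefore
\begin{equation}\label{deltatau}
\delta(L)=\hom(S,\tau^2L)-\hom(S,L).
\end{equation}

(i) Fix an indecomposable sheaf $E$. We first show that $|\ext^i(E,G)-\ext^i(E,\tau G)|$ is bounded over all indecomposable sheaves $G$ and $i\in\{0,1\}$. If the slopes of $E$ and $G$ differ, then both terms vanish for one value of $i$. For the other value the difference has absolute value
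\[
|\langle E,G\rangle-\langle E,\tau G\rangle|=|\langle E,G\rangle+\langle G,E\rangle|\le2,
\]
by the Cauchy--Schwarz inequality. If the slopes agree, then $G$ has a simple socle and a simple top in the uniserial category of that slope. So $\hom(E,G)$ and $\ext^1(E,G)=\hom(G,\tau E)$ are at most the length of $E$ in that category. The same holds with $\tau G$ in place of $G$.

Every indecomposable object of $D^b(\operatorname{coh}\mathbb X)$ is a shift of a sheaf. Fix a simple $\widetilde\Pi$-module $\widetilde S$ over $S$. By (P3) and the previous paragraph, $|\hom(\widetilde S,Y)-\hom(\widetilde S,\tau Y)|$ is bounded over all indecomposable nonprojective $\widetilde\Pi$-modules $Y$; here $\hom=\shom$ for the same reason as above. If $L$ is the push-down of $\widetilde L$, then
\[
\hom(S,L)-\hom(S,\tau L)=\sum_{j\in\mathbb Z}\big(\hom(\widetilde S,\widetilde L^{(j)})-\hom(\widetilde S,\tau\widetilde L^{(j)})\big).
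\]
The number of nonzero terms is bounded, because the supports have bounded size. So the left side is bounded independently of $L$. Applying this to $L$ and $\tau L$ and using \eqref{deltatau} proves (i).

(ii) If $L_0=0$ then $\delta(L)=0$, so let $0<\dim L_0\le d$. The spaces $L'_i=x_i\cdots x_1L_0$ form a submodule $L'$, since $y_ix_i\cdots x_1=x_{i-1}\cdots x_1y_1x_1=0$. It has dimension at most $5d$. The quotient $L/L'$ vanishes at position $0$, so by (P2) it has the form $\bigoplus_YY^{\mu_Y}$, where $Y$ runs over a fixed finite list.

If $\mu_Y>\ext^1(Y,L')$, then the $\mu_Y$ components of the extension class are linearly dependent. After an automorphism of $Y^{\mu_Y}$ one of them is zero, and a copy of $Y$ splits off $L$, which is impossible. Hence $\dim L$ is bounded in terms of $d$. Now (P2) and \eqref{deltatau} prove (ii).
\end{proof}

\begin{lemma}\label{balance}
For every $\rho\ge0$ and $\eta>0$ there is a constant $\kappa(\rho,\eta)$ with the following property. Suppose that a chain of length $4$ leads from $R_1+\eps(R_2-I_d)$ to a zero matrix, where the complex matrices $R_1,R_2$ have rank at most $\rho$. Then the standard parts of its first two factors satisfy
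\[
|\rank x_1-\rank y_1|\le\eta d+\kappa(\rho,\eta).
\]
\end{lemma}

\begin{proof}
Write the factors as $x_i+\eps\xi_i$ and $y_i+\eps\zeta_i$, so that $\Delta=(R_2-I,O,O,O,O)$. The spaces $U_i=x_i\cdots x_1R_1M_0$ have dimension at most $\rho$, and $x_iU_{i-1}=U_i$, $y_iU_i\subseteq U_{i-1}$. The quotients $\overline M_i=M_i/U_i$ form a $\Pi$-module $\overline M$, and $\delta(\overline M)$ differs from $\rank x_1-\rank y_1$ by at most $\rho$.

Let $\pi_i:M_i\to\overline M_i$ be the projection and $\sigma_i$ a linear section. Form $\overline\Delta_i$ as in \eqref{Delta} from the maps of $\overline M$ and the maps $\pi_i\xi_i\sigma_{i-1}$, $\pi_{i-1}\zeta_i\sigma_i$. Each $I-\sigma_j\pi_j$ has rank at most $\rho$, so $\overline\Delta_i-\pi_i\Delta_i\sigma_i$ has rank at most $4\rho$. By \eqref{pairing}, there are maps $T_0,\dots,T_4$ of rank at most $5\rho$ such that
\begin{equation}\label{lowrank}
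\tr\Phi_0=\sum_{i=0}^4\tr(T_i\Phi_i)\qquad\text{for every endomorphism $\Phi$ of }\overline M .
\end{equation}

Let $L$ be indecomposable with $L_0\neq0$, and let $L\otimes\C^\mu$ be a direct summand of $\overline M$. Apply \eqref{lowrank} to the endomorphism that is $I\otimes g$ on this summand and zero on a complement, where $g\in\C^{\mu\times\mu}$. We obtain $(\dim L_0)\tr g=\tr(Tg)$ for all $g$, where $T$ is a sum of $\dim L$ principal submatrices of the $T_i$ in suitable bases. Thus $T=(\dim L_0)I_\mu$, and so $\mu\le5\rho\dim L$.

Decompose $\overline M$ into indecomposable modules. By Lemma \ref{defect}(i), the summands with $\dim L_0>\kappa/\eta$ contribute at most $\eta d$ to $|\delta(\overline M)|$. By Lemma \ref{defect}(ii), the other summands with $\delta(L)\ne0$ belong to a finite list that depends only on $\eta$. Each occurs at most $5\rho\dim L$ times, so their contribution is bounded in terms of $\rho$ and $\eta$.
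\end{proof}

\subsection{A complex chain with few endomorphisms}\label{construction}

Fix $t\ge2$, and put $m=\lfloor t/2\rfloor$ and $\ell=t+3m$. Let $J_a=\C[z]/(z^a)$. Let $N$ be a complex matrix with $N^t=O$, and write its module as
\[
V=\bigoplus_{i=1}^n\C[z]e_i,\qquad \C[z]e_i\cong J_{a_i},\qquad 1\le a_1\le\dots\le a_n\le t .
\]
We allow $n=0$. Call a map on $V$ \emph{negligible} if it has the form $\sum_{\nu=0}^{t-1}N^\nu YN^{t-1-\nu}$ for a linear map $Y$. Negligible maps commute with $N$ and form a linear space, and their transposes are the negligible maps for $N^T$.

\begin{lemma}\label{negl}
\textup{(i)} If $(N+\eps N_0)^t=O$ and $\phi$ is negligible, then $\tr(N_0\phi)=0$.

\textup{(ii)} A $\C[z]$-linear map $\phi$ with $\phi e_j\in z^{t-a_j}V$ for all $j$ is negligible. In particular, $N^i$ is negligible for $i\ge m$.
\end{lemma}

\begin{proof}
Part (i) follows from $\sum_\nu N^{t-1-\nu}N_0N^\nu=O$. For (ii), let $Y$ send $z^{a_j-1}e_j$ to a given vector $v$ and all other basis vectors $z^be_h$ to zero. The resulting negligible map sends $e_j$ to $z^{t-a_j}v$ and the other $e_h$ to zero. So $\phi$ is a sum of such maps. The last assertion holds because $a_j\le m$ or $t-a_j\le m$ for each $j$.
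\end{proof}

We use four kinds of steps between cyclic modules, given by $\C[z]$-linear maps:
\[
\begin{array}{llll}
\text{up:}&J_a\text{ to }J_{a+1},&x(1)=z,&y(1)=1;\\
\text{down:}&J_a\text{ to }J_{a-1},&x(1)=1,&y(1)=z;\\
\text{$x$-level:}&J_a\text{ to }J_a,&x(1)=1,&y(1)=z;\\
\text{$y$-level:}&J_a\text{ to }J_a,&x(1)=z,&y(1)=1.
\end{array}
\]

Put $a_0=0$, and for $0\le i\le n$ put
\[
\alpha_i=\min(a_i,m),\qquad s_i=m-\alpha_i,\qquad l_i=a_i-\alpha_i,\qquad u_i=\min(m,t-a_i).
\]
Also put $\alpha_{n+1}=m$ and $s_{n+1}=l_{n+1}=0$. The $\alpha_i$ are nondecreasing, the $u_i$ are nonincreasing, and $m\le u_i+l_i\le t-m$. Let $r\in\{1,\dots,n+1\}$ be the least index with $s_r=0$. Thus $l_i=0$ for $i<r$, and $s_i=0$ for $i\ge r$.

Let $F=\bigoplus_{i=0}^n\C[z]f_i$ with $\C[z]f_i\cong J_m$, and let $M=V\oplus F$. With $e_0=e_{n+1}=0$, define
\[
p_i=e_i+f_i\quad(0\le i\le n),\qquad q_i=z^{l_i}e_i+z^{s_i}f_{i-1}\quad(1\le i\le n+1).
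\]
Let $P$ and $Q$ be the submodules generated by the $p_i$ and by the $q_i$. Then $P+Q=M$. Indeed, starting from $f_0=p_0$ we obtain $e_1,f_1,\dots,e_{r-1},f_{r-1}$ in turn, and starting from $f_n=q_{n+1}$ we obtain $e_n,f_{n-1},\dots,e_r$ in turn.

The relations $b_r=1$, $c_{i-1}=z^{s_i}b_i$ for $1\le i\le n+1$, and $c_i=z^{l_i}b_i$ for $1\le i\le n$ determine powers $b_i,c_i$ of $z$, with $c_{r-1}=1$. They give an element
\[
w=\sum_{i=0}^nc_ip_i=\sum_{i=1}^{n+1}b_iq_i
\]
of $P\cap Q$. Put $W=\C[z]w$. The elements $w$, $p_i$ $(i\ne r-1)$ and $q_i$ $(i\ne r)$ generate $M$. They are annihilated by $z^m$, $z^{m+l_i}$ and $z^{m-s_i}$, respectively, and these exponents add up to $(n+1)m+\sum a_i=\dim M$. Hence
\begin{equation}\label{second}
M=W\oplus\bigoplus_{i\ne r-1}\C[z]p_i\oplus\bigoplus_{i\ne r}\C[z]q_i,
\end{equation}
with summands isomorphic to $J_m$, $J_{m+l_i}$ and $J_{m-s_i}$.

We define three complex chains, each on an interval of positions.
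\begin{itemize}
\item The chain $\mathcal I$ on $[0,2m]$ leads from $V$ to $M$. Each $\C[z]e_i$ takes $m$ up steps and then $m$ down steps. Each $\C[z]f_i$ comes from a summand that is zero on $[0,m]$ and then takes $m$ up steps.
\item The chain $\mathcal W$ on $[2m,\ell-2m]$ starts at $W$ and consists of $y$-level steps. Note that $\ell-2m\ge3m$.
\item The chain $\mathcal K$ on $[2m,\ell]$ leads from the other summands of \eqref{second} to zero. Each $\C[z]q_i$ takes down steps until it is zero. Each $\C[z]p_i$ takes $u_i$ up steps, then $x$-level steps until position $3m$, and then down steps until it is zero. This is completed by position $\ell$, since $m+l_i+u_i\le t$.
\end{itemize}

\begin{lemma}\label{rigid}
Let $\Phi$ be an endomorphism of the complex chain that equals $\mathcal I$ on $[0,2m]$ and $\mathcal W\oplus\mathcal K$ on $[2m,3m]$. Let $\gamma$ be the polynomial of degree less than $m$ such that the $W$-component of $\Phi_{2m}w$ in \eqref{second} is $\gamma w$. Then $\Phi_0-\gamma(N)$ is negligible.
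\end{lemma}

\begin{proof}
Write $x^u$ and $y^u$ for composites of $u$ consecutive maps. Their kernels and images are invariant under $\Phi$. Write $\ord$ for the order of vanishing at $z=0$.

\medskip\noindent
(i) \emph{The conditions from $[0,2m]$.} The maps $y^m:M_m\to M_0$ and $x^m:M_m\to M_{2m}$ are both the natural projection of $\bigoplus J_{a_i+m}$ onto $V$. The kernel of $y^m:M_{2m}\to M_m$ is $F$. Hence $\Phi_{2m}=\phi\oplus\psi$ on $V\oplus F$, with $\phi=\Phi_0$. Write $\phi e_j=\sum_i\phi_{ij}e_i$ and $\psi f_j=\sum_i\psi_{ij}f_i$ with polynomial coefficients, and put $\phi_{i0}=\phi_{i,n+1}=0$. After subtracting from $\Phi$ a polynomial in $z$ of degree less than $m$, we may assume that $\psi_{r-1,r-1}=0$. By Lemma \ref{negl}(ii), it now suffices to prove that $\gamma=0$ and
\begin{equation}\label{target}
\ord\phi_{ij}\ge\min(a_i,t-a_j)\qquad(1\le i,j\le n).
\end{equation}

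\medskip\noindent
(ii) \emph{The conditions from $[2m,3m]$.} For $0\le u\le m$, the image of $y^u:M_{2m+u}\to M_{2m}$ lies in $P+z^uM$. For $u=u_j$ it contains $p_j$. This is clear if $j\ne r-1$. For $j=r-1$ we have $u_j=m$, and the image of $y^m$ contains $w$ and all $c_ip_i$ with $i\ne r-1$, because $\ord c_i\ge l_i\ge m-u_i$. Thus $\Phi_{2m}p_j\in P+z^{u_j}M$ for all $j$. In every element of $P$ the coefficients of $e_i$ and $f_i$ agree modulo $z^{\alpha_i}$. Therefore
\begin{equation}\label{A}
\phi_{ij}\equiv\psi_{ij}\pmod{z^{\min(\alpha_i,u_j)}}\qquad(1\le i\le n,\ 0\le j\le n).
\end{equation}
The kernel of $x^m:M_{2m}\to M_{3m}$ is $Q$. So $\Phi_{2m}q_j=\sum_i\theta_{ij}q_i$ for some polynomials $\theta_{ij}$. Comparing coefficients gives, for $1\le j\le n+1$,
\begin{align}
z^{l_j}\phi_{ij}&\equiv z^{l_i}\theta_{ij}\pmod{z^{a_i}}&&(1\le i\le n),\label{B1}\\
z^{s_j}\psi_{i-1,j-1}&\equiv z^{s_i}\theta_{ij}\pmod{z^{m}}&&(1\le i\le n+1).\label{B2}
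\end{align}
Call a pair $(i,j)$ \emph{good} if $\ord\psi_{ij}\ge\min(\alpha_i,u_j)$. The pair $(r-1,r-1)$ is good. By \eqref{A}, so is $(i,0)$ for $i\ge1$. Taking $j=n+1$ in \eqref{B1} gives $\ord\theta_{i,n+1}\ge\alpha_i$ for $i\le n$, and then \eqref{B2} shows that $(i,n)$ is good for $i<n$. We now move along the diagonals from these pairs.

\medskip\noindent
(iii) \emph{Moving forward.} Let $1\le j\le i\le n+1$, with $i>j$ or $j\ge r$, and suppose that $(i-1,j-1)$ is good. Then
\[
\ord\psi_{i-1,j-1}\ge\min(\alpha_j,u_{j-1}).
\]
Indeed, $\alpha_{i-1}\ge\alpha_j$ unless $i=j=r$, and in that case $\psi_{i-1,j-1}=0$.

If $j<r$, then $u_{j-1}=m$ and $l_j=0$. So \eqref{B2} gives $\ord\theta_{ij}\ge\alpha_i$, and for $i\le n$ the congruence \eqref{B1} gives $\ord\phi_{ij}\ge a_i$.

If $j\ge r$, then $s_i=s_j=0$, and \eqref{B2} gives $\ord\theta_{ij}\ge u_{j-1}$. For $i\le n$ the congruence \eqref{B1} gives $\ord\phi_{ij}\ge l_i-l_j+u_{j-1}$. This number equals $a_i$ if $a_j=m$, and it is at least $u_j=t-a_j$ if $a_j>m$.

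In both cases, for $i\le n$, the inequality \eqref{target} holds at $(i,j)$, and $(i,j)$ is good by \eqref{A}. By induction, \eqref{target} holds for $i>j$ and for $i=j\ge r$.

\medskip\noindent
(iv) \emph{Moving backward.} Let $1\le i\le j\le n$, with $i<j$ or $j<r$, and suppose that $(i,j)$ is good. Since $a_i\le a_j$, we have $\min(a_i,t-a_j)=\min(\alpha_i,u_j)$. So \eqref{target} holds at $(i,j)$ by \eqref{A}.

If $a_i\le m$, then $\ord(z^{l_j}\phi_{ij})\ge a_i$, because $u_j+l_j\ge m$. So \eqref{B1} gives $\ord\theta_{ij}\ge\alpha_i$, and \eqref{B2} gives $\ord\psi_{i-1,j-1}\ge\alpha_j\ge\alpha_{i-1}$.

If $a_i>m$, then $i<j$, $\ord(z^{l_j}\phi_{ij})\ge t-m$ and $a_i\ge t-m$. So \eqref{B1} gives $\ord\theta_{ij}\ge t-m-l_i=u_i$, and \eqref{B2} gives $\ord\psi_{i-1,j-1}\ge u_i\ge u_{j-1}$.

In both cases $(i-1,j-1)$ is good. By induction, \eqref{target} holds for $i<j$ and for $i=j<r$. This completes the proof of \eqref{target}.

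\medskip\noindent
(v) \emph{The value of $\gamma$.} Since $q_r=w-\sum_{i\ne r}b_iq_i$, we have $\gamma\equiv\sum_j\theta_{rj}b_j\pmod{z^m}$. For $j\le r$, part (iii) gives $\ord\theta_{rj}\ge m$. For $j>r$, parts (ii) and (iv) give $\ord\theta_{rj}\ge u_r$, while $\ord b_j\ge l_r\ge m-u_r$. Hence $\gamma=0$.
\end{proof}

\section{Main results}

We begin with the lower bound. It applies to every large nilpotent dual matrix whose $m$th power is close to $-\eps I$ in rank.

\begin{theorem}\label{lower}
For all $m\ge1$ and $\rho\ge0$ there is a number $d_0$ with the following property. Let $\wh N$ be a nilpotent dual complex matrix of order $d\ge d_0$ such that
\[
\wh N^m=R_1+\eps(R_2-I),\qquad \rank R_1\le\rho,\quad\rank R_2\le\rho .
\]
Then $\cl(\wh N)\ge5m$.
\end{theorem}

\begin{proof}
Write $\wh N=N+\eps N_0$ and suppose that $\cl(\wh N)<5m$. Then there is a chain of length exactly $5m-1$ from $\wh N$ to the matrix of order $0$. From the standard parts of its factors form $x=x_{m-1}\cdots x_1$ and $y=y_1\cdots y_{m-1}$, with $x=y=I$ if $m=1$. Thus $yx=N^{m-1}$.

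Put one of the trivial steps $(I,\wh N)$ and $(\wh N,I)$ in front of the chain. In either case we obtain a chain $\wh Z_0,\dots,\wh Z_{5m}$. Multiplying its factors in consecutive groups of $m$ gives a chain $\wh Z_0^m,\wh Z_m^m,\dots,\wh Z_{5m}^m$. The last term has order $0$, so $\wh Z_{4m}^m=O$, and Lemma \ref{balance} applies to the first four steps. The standard parts of the first two factors are $(x,Ny)$ for the first choice and $(xN,y)$ for the second. Take $\eta=1/(4m)$ and $\kappa'=\kappa(\rho,\eta)$. Adding the two resulting inequalities gives
\begin{equation}\label{twice}
(\rank x-\rank xN)+(\rank y-\rank Ny)\le\frac d{2m}+2\kappa'.
\end{equation}

The first bracket is nonnegative, and the second equals $\dim(\im y\cap\ker N)$. We have $\sum_{\nu=0}^{m-1}N^\nu N_0N^{m-1-\nu}=R_2-I$. So every $v\in\ker N\cap\ker R_2$ satisfies $v=-N^{m-1}N_0v\in\im y$. Moreover $m\dim\ker N\ge\dim\ker N^m\ge d-\rho$. Hence the second bracket is at least $d/m-2\rho$. Now \eqref{twice} gives $d\le4m(\kappa'+\rho)$, and any larger number serves as $d_0$.
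\end{proof}

The next theorem shows that $5m$ cannot be increased at dual index $2m$, even if the chain must end at a prescribed matrix. As noted in the introduction, the criterion for the existence of a chain goes back to \cite{BS}; the point is the length in (iii).

\begin{theorem}\label{upper}
Let $t\ge1$, and let $\wh A,\wh B$ be square dual complex matrices of dual index at most $t$. The following are equivalent.
\begin{itemize}
\item[\textup{(i)}] There is a chain from $\wh A$ to $\wh B$.
\item[\textup{(ii)}] The cores of $\wh A$ and $\wh B$ are similar, and $\tr\wh A^j=\tr\wh B^j$ for $1\le j\le\lfloor t/2\rfloor$.
\item[\textup{(iii)}] There is a chain of length $t+3\lfloor t/2\rfloor$ from $\wh A$ to $\wh B$.
\end{itemize}
\end{theorem}

\begin{proof}
A step preserves the traces of all powers and the similarity class of the core, so (i) implies (ii). Clearly (iii) implies (i).

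Assume (ii), and put $m=\lfloor t/2\rfloor$ and $\ell=t+3m$. Similar cores are joined by chains of every positive length. It remains to join the nilpotent parts $\wh N=N+\eps N_0$ and $\wh N'=N'+\eps N_0'$. If $t=1$, both are zero matrices, and one step with zero factors joins them. Let $t\ge2$. Since $\tr\wh N^j=\eps j\tr(N_0N^{j-1})$, condition (ii) gives
\begin{equation}\label{traces}
\tr\big(N_0\gamma(N)\big)=\tr\big(N_0'\gamma(N')\big)\qquad\text{whenever }\deg\gamma<m .
\end{equation}

Construct $\mathcal I,\mathcal W,\mathcal K$ for $N$ as in Section \ref{construction}. Carry out the same construction for $N'^T$ and reflect it: replace position $i$ by $\ell-i$, each space by its dual, and each map by its transpose. Reflection takes $x$-maps to $x$-maps and $y$-maps to $y$-maps. Since $J_m$ is self-dual, the reflection of $\mathcal W$ is isomorphic to $\mathcal W$, and we identify the two. The other reflected chains are $\mathcal K'$ on $[0,\ell-2m]$, which starts at zero, and $\mathcal I'$ on $[\ell-2m,\ell]$, which starts at the last space of $\mathcal W\oplus\mathcal K'$ and ends at $N'$. These pieces fit together into a complex chain from $N$ to $N'$:
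\[
\mathcal I\oplus\mathcal K'\ \text{ on }[0,2m],\qquad
\mathcal K\oplus\mathcal W\oplus\mathcal K'\ \text{ on }[2m,\ell-2m],\qquad
\mathcal K\oplus\mathcal I'\ \text{ on }[\ell-2m,\ell].
\]

Let $\Phi$ be an endomorphism of this chain. A diagonal block of an endomorphism of a direct sum is an endomorphism of the corresponding summand. On the middle interval, the block of $\Phi$ at $\mathcal W$ is multiplication by one polynomial $\gamma$ of degree less than $m$ at all positions, because the $y$-maps of $\mathcal W$ are identities.

On $[0,3m]$, our chain is the direct sum of $\mathcal K'$ and the chain of Lemma \ref{rigid}, and $\mathcal K'$ is zero at position $0$. Hence $\Phi_0-\gamma(N)$ is negligible. The reflected argument on $[\ell-3m,\ell]$ shows that $\Phi_\ell-\gamma(N')$ is negligible for $N'$. By Lemma \ref{negl}(i) and \eqref{traces},
\[
\tr(N_0\Phi_0)=\tr\big(N_0\gamma(N)\big)=\tr\big(N_0'\gamma(N')\big)=\tr(N_0'\Phi_\ell).
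\]
Lemma \ref{lift} now gives a chain of length $\ell$ from $\wh N$ to $\wh N'$.
\end{proof}

Taking for $\wh B$ the core of $\wh A$, we obtain the dual counterpart of Cline's reduction.

\begin{corollary}\label{cline}
Let $\wh A$ have dual index $t\ge1$. Then $\cl(\wh A)<\infty$ if and only if $\tr(\wh A^j\wh A^\pi)=0$ for $1\le j\le\lfloor t/2\rfloor$. In that case
\[
t\le\cl(\wh A)\le t+3\lfloor t/2\rfloor\le5\Ind_s(\wh A).
\]
\end{corollary}

The trace condition is not automatic in $\DC_z$. The matrix $\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)\oplus(\eps)$ is dual Drazin invertible and has infinite Cline length.

\begin{corollary}\label{inside}
If $\wh A,\wh B\in\DC_z$ satisfy the conditions of Theorem \ref{upper}, then the chain in \textup{(iii)} can be chosen with all its terms in $\DC_z$.
\end{corollary}

\begin{proof}
We may assume that both matrices are nilpotent, with indices $k,k'\le t$. If $k\ge1$, choose complex vectors $g,h$ with $h^TA^{k-1}g\ne0$. Let $\wh G$ have columns $\wh A^jg$ and let $\wh H$ have rows $h^T\wh A^j$, for $0\le j<k$. Then $\wh H\wh G$ is anti-triangular with units on the antidiagonal, so it is invertible. Hence $\im\wh G$ and $\ker\wh H$ are complementary invariant submodules. So $\wh A$ is similar to the direct sum of a complex nilpotent Jordan block of order $k$ and a matrix $\wh A'$. This is also true for $k=0$. Split $\wh B$ in the same way.

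By Theorem \ref{upper}, there is a chain of length $\ell=t+3\lfloor t/2\rfloor$ from $\wh A'$ to $\wh B'$. Its $i$th term has dual index at most $k_i=\min(k+i,k'+\ell-i)$. Add to it a chain of complex Jordan blocks of orders $k_0=k,k_1,\dots,k_\ell=k'$, joined by up, level and down steps. Both indices of the $i$th term of the sum equal $k_i$.
\end{proof}

\begin{remark}
The proofs of Theorem \ref{upper} and its corollaries work without change over the real dual numbers. Theorem \ref{lower} holds there too, since a real chain is in particular a chain over $\DC$.
\end{remark}

\section{Applications to Certain Graph Classes}

As in \cite{ZZLH}, the adjacency matrix of a dual-number-weighted digraph has the weight of the arc from $v_i$ to $v_j$ in position $(i,j)$, and zero if there is no such arc. We first give digraphs that attain the lower bound for every admissible pair of indices with $t\ge2$. We then pass to $D$-linked stars digraphs.

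\subsection{Dual-Number-Weighted Linked Paths Digraphs}

Let $t\ge2$, $k\le t\le2k$, $m=\lfloor t/2\rfloor$ and $n\ge2$. Take $n$ disjoint directed paths with $m$ vertices each and all weights $1$, called the short paths. Draw an arc of weight $\eps$ from the last vertex of each short path to the first vertex of every other short path. Denote this strongly connected digraph by $\Gamma_n^m$. For $m=1$ it is the complete digraph with all weights $\eps$.

Now add a directed path with $t$ vertices, called the long path. Its arcs have weight $1$, except that its $k$th arc has weight $\eps$ if $k<t$. Draw one arc of weight $\eps$ from its first vertex to the last vertex of one short path. Denote the resulting weakly connected digraph by $\Gamma_n^{k,t}$.

\begin{theorem}\label{paths}
The adjacency matrix $\wh A$ of $\Gamma_n^{k,t}$ is nilpotent, with $\Ind_s(\wh A)=k$ and $\Ind(\wh A)=t$. For all sufficiently large $n$,
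\[
5\lfloor t/2\rfloor\le\cl(\wh A)\le t+3\lfloor t/2\rfloor .
\]
The adjacency matrix of $\Gamma_n^m$ has appreciable index $m$ and dual index $2m$, and its Cline length is $5m$ for all sufficiently large $n$.
\end{theorem}

\begin{proof}
A walk has nonzero weight exactly when it uses at most one arc of weight $\eps$, and no cancellation occurs between walks. A longest walk without such an arc has $\max(m,k,t-k)=k$ vertices. A walk of nonzero weight has at most $2m$ vertices if it lies in $\Gamma_n^m$, and two vertices if it uses the connecting arc. The long path is a walk of nonzero weight with $t$ vertices. This gives the two indices.

Every closed walk of positive length uses at least two arcs of weight $\eps$. So all positive powers of $\wh A$ have trace zero, and Corollary \ref{cline} gives the upper bound.

The walks of length $m$ from the $j$th vertex of a short path end at the $j$th vertices of the other short paths, one at each, and each has weight $\eps$. After ordering the vertices suitably, the rows of $\wh A^m$ that belong to $\Gamma_n^m$ are
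\[
\begin{pmatrix}\eps\big(I_m\otimes\mathbf 1\mathbf 1^T-I_{mn}\big)&O\end{pmatrix},
\]
where $\mathbf 1\in\C^n$ is the all-ones vector. There are $t$ other rows. So Theorem \ref{lower} applies with $\rho=m+t$. The same argument without the long path proves the assertion on $\Gamma_n^m$.
\end{proof}

Combining Theorems \ref{upper} and \ref{paths} gives the worst-case values.

\begin{corollary}
Let $m,k\ge1$.
\begin{itemize}
\item[\textup{(i)}] The least $\ell$ such that any two dual complex matrices of dual index at most $2m$ that are joined by a chain are joined by one of length $\ell$ is $5m$.
\item[\textup{(ii)}] The largest finite Cline length of a dual complex matrix of appreciable index $k$ is $5k$.
\item[\textup{(iii)}] The largest finite Cline length of a matrix in $\DC_z$ of index $2m$ is $5m$. For index $2m+1$ it is $5m$ or $5m+1$.
\end{itemize}
\end{corollary}

We have not determined which of the two values holds for odd index.

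\subsection{Dual-Number-Weighted $D$-Linked Stars Digraphs (DN-DLS digraphs)}

A DN-DLS digraph is obtained from a weighted base digraph $D$ by making each vertex the center of a star with arcs in both directions. Its adjacency matrix is
\[
\wh M=\begin{pmatrix}\wh A&\wh B\\\wh C&O\end{pmatrix},
\]
where $\wh A$ is the adjacency matrix of $D$, and the block diagonal matrices $\wh B$ and $\wh C$ contain the weights of the arcs leaving and entering the centers. For $\wh B\wh C=O$, the inverse $\wh M^D$ is expressed through $\wh A^D$ in \cite[Theorem 4.3]{ZZLH}. This passage amounts to two steps of a chain. The next theorem shows that the factor $5/2$ cannot be lowered within this class either.

\begin{theorem}
If $\wh B\wh C=O$, then there is a chain of length $2$ from $\wh M$ to $\wh A$. For every $k\ge4$ there is a weakly connected DN-DLS digraph with weights in $\{1,-1,\eps\}$ such that $\wh B\wh C=O$, both $\wh A$ and $\wh M$ lie in $\DC_z$, $\Ind_s(\wh M)=k$, and
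\[
5\lfloor k/2\rfloor-7\le\cl(\wh M)\le k+3\lfloor k/2\rfloor .
\]
\end{theorem}

\begin{proof}
The two steps are given by
\[
\wh M=\begin{pmatrix}\wh A&I\\\wh C&O\end{pmatrix}\begin{pmatrix}I&O\\O&\wh B\end{pmatrix},\qquad
\begin{pmatrix}I&O\\O&\wh B\end{pmatrix}\begin{pmatrix}\wh A&I\\\wh C&O\end{pmatrix}
=\begin{pmatrix}I\\O\end{pmatrix}\begin{pmatrix}\wh A&I\end{pmatrix},\qquad
\begin{pmatrix}\wh A&I\end{pmatrix}\begin{pmatrix}I\\O\end{pmatrix}=\wh A .
\]
Take $D=\Gamma_n^{k-2,k-2}$ with $n$ large. Give each center two pendant vertices, with outgoing weights $1,1$ and incoming weights $1,-1$. Then $\wh B\wh C=O$, the matrix $\wh B$ has a right inverse, and $\wh C$ has a left inverse. By induction,
\[
\wh M^{j+2}=\begin{pmatrix}\wh A\\\wh C\end{pmatrix}\wh A^j\begin{pmatrix}\wh A&\wh B\end{pmatrix}\qquad(j\ge0).
\]
So $\wh M^{j+2}=O$ if and only if $\wh A^j=O$, and the same holds for the standard parts. Hence both indices of $\wh M$ equal $k$. By the first assertion and Theorem \ref{paths}, $\cl(\wh M)$ is finite and
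\[
\cl(\wh M)\ge\cl(\wh A)-2\ge5\lfloor k/2\rfloor-7 .
\]
Corollary \ref{cline} gives the upper bound.
\end{proof}

\end{document}
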